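\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}

\newtheorem{teo}{Theorem}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{ej}[teo]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\title{Preserving the partition under lifts of multifold conic optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
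\maketitle

\begin{abstract}
The complementarity partitions of a multifold conic program were shown in [H.~Ram\'irez C. and V.~Roshchina, arXiv:1804.00386] to survive the rewriting of a Lorentz cone as a slice of a semidefinite cone. Most conic models also use auxiliary variables, and we ask which cones have a semidefinite lift that never changes the partitions. We answer this for all smooth cones and all three-dimensional cones. A smooth cone has such a lift if and only if its base is semialgebraic and positively curved. A three-dimensional cone has one if and only if its base is semialgebraic and is bounded, between corners, by segments and by arcs of positive, bounded and locally Lipschitz curvature. In both cases second-order cones suffice. In particular, for rational $\gamma>2$ the constraint $z\ge x^2+|x|^\gamma$ can be modelled without losing strict complementarity at the origin exactly when $\gamma\ge3$.
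\end{abstract}

\section{Introduction}

A polyhedral constraint can be rewritten as a linear system with auxiliary variables at no cost to strict complementarity, because every solvable linear program has a strictly complementary solution \cite{GT}. Nonlinear conic programs need not have one, and its absence has a marked effect on the accuracy of computed solutions; see \cite{Pataki} for a recent study. When strict complementarity fails in a semidefinite model, it is therefore useful to know whether the cause lies in the original problem or in the way its constraints were rewritten. In the second case one would like to know whether a better model exists.

Complementarity partitions locate the failure among the constraints. For multifold conic problems, Bonnans and Ram\'irez \cite{BR} divided the constraints into four sets, and Pe\~na and Roshchina \cite{PR} divided those of a homogeneous system into six. Ram\'irez and Roshchina \cite{RR} compared the two partitions and gave conditions under which both are preserved when a cone is represented as a slice of another cone. Earlier, Chua and Tun\c{c}el \cite{CT} had compared representations with and without auxiliary variables, and had proved that the latter preserve strict complementarity.

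Auxiliary variables greatly enlarge the class of representable sets. Such representations are called lifts, and they correspond to factorizations of the slack function \cite{GPT}. Helton and Nie \cite{HN} constructed semidefinite lifts of smooth, positively curved semialgebraic bodies. Scheiderer showed that second-order cones suffice for these bodies \cite{Sch25}, and also for all closed convex semialgebraic sets in the plane \cite{Sch21}. These existence theorems do not address strict complementarity.

We ask which cones have \emph{some} semidefinite lift that preserves the partitions of \emph{every} problem in which the cone occurs. We call such a lift faithful. To our knowledge the question has not been considered before. One obstruction is easy to foresee: strict complementarity in semidefinite programming implies quadratic growth \cite{Sturm,DU}, and this excludes constraints such as $z\ge x^4$. However, quadratic growth on both the primal and the dual side is not enough. We show that a jump in curvature is an obstruction, and that even a $C^2$ boundary of positive curvature may admit no faithful lift. For curves, the exact requirement away from corners and segments is that the curvature be positive and locally Lipschitz.

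In Section~\ref{sec:lifts} we reduce faithfulness to a condition on individual complementary pairs. In Section~\ref{sec:nec} we prove a necessary condition valid in every dimension (Theorem~\ref{thm:scale}), and deduce a sharp regularity result for the value function of a parametric semidefinite program (Corollary~\ref{cor:value}). Smooth cones are classified in Section~\ref{sec:smooth} (Theorem~\ref{thm:smooth}), and three-dimensional cones in Section~\ref{sec:three} (Theorem~\ref{thm:three}).

All spaces are finite-dimensional. A cone is regular if it is closed, convex and pointed and has nonempty interior. We write $V^+=\{s\mid y^\top s\ge0\ \forall y\in V\}$. A convex body $\Omega\subset\R^n$ is a compact convex set with nonempty interior, and $K_\Omega$ is the cone generated by $\{1\}\times\Omega$. Every regular cone is isomorphic to some $K_\Omega$. Standard facts on semialgebraic sets can be found in \cite{BCR}. In particular, a continuous semialgebraic function of one variable has, on each side of a point, a convergent Puiseux expansion that can be differentiated termwise.

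\section{Partitions of lifted problems}\label{sec:lifts}

Let $K_j$, $j\in J$, be finitely many regular cones, and consider the problem
\begin{equation}\label{P}\tag{P}
\min_x\ c^\top x\quad\text{s.t.}\quad s^j:=A^jx-b^j\in K_j\quad\forall j\in J.
\end{equation}
By a \emph{solution} we mean a pair $(x,y)$ such that
\[
s^j\in K_j,\quad y^j\in K_j^+,\quad (y^j)^\top s^j=0\quad\forall j\in J,\qquad \sum_{j\in J}(A^j)^\top y^j=c.
\]

\noindent{\bf Standing assumption}: \emph{problem \eqref{P} has a solution in this sense.}
\medskip

A pair $(s,y)$ is \emph{strictly complementary} for $K$ if $s\in K$ and $y\in\ri(K^+\cap s^\perp)$. We recall the index sets of \cite{BR,RR}:
\begin{align*}
B&=\{j\mid s^j\in\intt K_j\text{ for some solution}\},& B^0&=\{j\mid y^j=0\text{ for all solutions}\},\\
N&=\{j\mid y^j\in\intt K_j^+\text{ for some solution}\},& N^0&=\{j\mid s^j=0\text{ for all solutions}\}.
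\end{align*}
Let $R^0$ consist of the indices $j$ for which $(s^j,y^j)$ is strictly complementary for some solution. The four-partition is $(B,N,R,T)$, where $R=R^0\setminus(B\cup N)$ and $T=J\setminus R^0$. Strict complementarity of \eqref{P} means that $T=\emptyset$. The six-partition consists of $B$, $N$, $O=B^0\cap N^0$, $C=J\setminus(B^0\cup N^0)$ and the remaining parts of $B^0$ and $N^0$.

Let $E=\Sym^{n_1}\times\dots\times\Sym^{n_m}$ be a space of block-diagonal symmetric matrices with the trace inner product, and let $\K$ be its positive semidefinite cone. A \emph{lift} of a cone $K\subset\R^q$ is a subspace $\Ls\subset E$ with a linear map $\pi:\Ls\to\R^q$ such that $K=\pi(\Ls\cap\K)$. It is a \emph{second-order cone lift} if all $n_i\le2$; recall that $\Sym^2_+$ is isomorphic to the Lorentz cone $L_2\subset\R^3$. The primal and dual fibres of the lift are
\[
\X(s)=\{X\in\Ls\cap\K\mid\pi X=s\},\qquad
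\Z(y)=\{Z\in\K\mid\ip XZ=y^\top\pi X\ \ \forall X\in\Ls\}.
\]

Suppose that $K_j=K$. Let $M$ be a right inverse of $\pi$, and let $W$ be a linear map with range $\ker\pi$. The \emph{lifted problem} has a new variable $w$, and its $j$-th constraint is
\[
M(A^jx-b^j)+Ww\in\K.
\]
The reformulations of \cite{RR} correspond to $W=0$. If $Z$ is the multiplier of the new constraint, then $W^\top Z=0$, and $M^\top Z$ takes the place of $y^j$. Hence the solutions of the lifted problem are obtained from those of \eqref{P} by choosing any $X\in\X(s^j)$ and $Z\in\Z(y^j)$.

\begin{defi}
A lift is \emph{proper} if $\X(0)=\Z(0)=\{0\}$. It is \emph{strict at} $(s,y)$ if $y^\top s=0$ and $X+Z\succ0$ for some $X\in\X(s)$ and $Z\in\Z(y)$. A lift of a regular cone $K$ is \emph{faithful} if, for every problem \eqref{P} and every $j$ with $K_j=K$, the lifted problem satisfies the standing assumption and has the same four- and six-partitions as \eqref{P}.
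\end{defi}

The strictly complementary pairs for $\K$ are the orthogonal pairs $X,Z\in\K$ with $X+Z\succ0$. Thus $j\in R^0$ in the lifted problem exactly when the lift is strict at $(s^j,y^j)$ for some solution of \eqref{P}. The choice of lift matters already for a Lorentz cone.

\begin{ej}
The tower of variables \cite{BN} describes $L_3$ by $(w,s_1,s_2)\in L_2$ and $(s_0,w,s_3)\in L_2$. Over the strictly complementary pair $s=(1,0,0,1)$, $y=(1,0,0,-1)$, both fibres vanish in the first block, so this lift is not strict there. The separable description $s_i^2\le s_0w_i$, $w_i\ge0$, $\sum_iw_i=s_0$ (cf.\ \cite{VDHL}) is strict at every pair $(1,u)$, $(1,-u)$ with $\|u\|=1$. Its $i$-th primal and dual blocks have ranges spanned by $(1,u_i)$ and $(u_i,-1)$.
\end{ej}

By the theorem of the alternative, $\Z(0)=\{0\}$ if and only if $\Ls$ contains some $\bar X\succ0$. In that case $\Z(y)\neq\emptyset$ for all $y\in K^+$, by conic duality. Likewise, $\X(0)=\{0\}$ if and only if some fibre $\Z(\bar y)$ contains a matrix $\bar Z\succ0$.

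The next lemma is the construction of \cite{GPT}, with strictness taken into account. To \emph{compress} a symmetric matrix to a subspace is to restrict its quadratic form to that subspace.

\begin{lema}\label{lem:fact}
Let each of the sets $U,V\subset\R^q$ span $\R^q$, and let $X:U\to\K$ and $Z:V\to\K$ satisfy $\ip{X(s)}{Z(y)}=y^\top s$. Then some regular cone $K'$ with $U\subset K'\subset V^+$ has a proper lift, with blocks no larger than those of $\K$, that is strict at every $(s,y)\in U\times V$ with $y^\top s=0$ and $X(s)+Z(y)\succ0$.
\end{lema}

\begin{proof}
If all $X(s)$, or all $Z(y)$, have a common kernel in some block, compress both families to its orthogonal complement. This preserves the inner products and the relations $X(s)+Z(y)\succ0$. After finitely many steps, some finite sum of matrices $X(s)$ is positive definite, and so is some finite sum of matrices $Z(y)$.

Put $\Ls=\spn X(U)$ and $\pi X(s)=s$. This defines a linear map because $V$ spans $\R^q$. We have $Z(y)\in\Z(y)$, so this lift of $K'=\pi(\Ls\cap\K)$ is proper and is strict at the stated pairs. The cone $K'$ is closed because $\ker\pi\cap\K=\{0\}$. It is regular because $U\subset K'\subset V^+$.
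\end{proof}

\begin{lema}\label{lem:proper}
Let $K$ be a regular cone.

{\rm (i)} Every lift of $K$ can be replaced by a proper lift, with no larger blocks, that is strict wherever the given lift is.

{\rm (ii)} For a proper lift, $\X(s)$ contains a positive definite matrix iff $s\in\intt K$, and $\Z(y)$ contains one iff $y\in\intt K^+$.

{\rm (iii)} Suppose that a proper lift is strict at $(s,y)$, and put $F=K\cap y^\perp$ and $G=K^+\cap s^\perp$. Then $(s,y)\in\ri F\times\ri G$, and the lift is strict at every pair in $\ri F\times\ri G$.
\end{lema}

\begin{proof}
(i) Replace $\Ls$ by $\spn(\Ls\cap\K)$, and compress to the sum of the ranges of its elements. Strictness is preserved, and now $\Ls$ contains a positive definite matrix. For $s\in K$ and $y\in K^+$ choose $X(s)\in\X(s)$ and $Z(y)\in\Z(y)$ of maximal rank. By convexity, their ranges contain those of all other elements of the fibres. Apply Lemma~\ref{lem:fact} with $U=K$ and $V=K^+$.

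(ii) If $s\in\intt K$, then $s-\eps\pi\bar X\in K$ for small $\eps>0$, so $\X(s)$ contains a matrix $X\succeq\eps\bar X$. Conversely, if $\X(s)$ contains $X\succ0$, then $y^\top s=\ip XZ>0$ for every nonzero $y\in K^+$ and $Z\in\Z(y)$. The dual statement is proved in the same way.

(iii) Let $X\in\X(s)$ and $Z\in\Z(y)$ satisfy $X+Z\succ0$. If $s'\in F$ and $X'\in\X(s')$, then the range of $X'$ lies in $\ker Z$, which is the range of $X$. Hence $X-\eps X'\succeq0$ and $s-\eps s'\in F$ for small $\eps>0$, so $s\in\ri F$. If $s'\in\ri F$, then $s'-\eps s\in K$ for small $\eps>0$, so $\X(s')$ contains a matrix $X'\succeq\eps X$. The same arguments apply to $G$.
\end{proof}

\begin{prop}\label{prop:crit}
Let $K$ be a regular cone.

{\rm (i)} A proper lift preserves the six-partition. The only change it can make to the four-partition is to move the lifted index from $R$ to $T$.

{\rm (ii)} A lift is faithful iff it is proper and is strict at every strictly complementary pair for $K$.

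{\rm (iii)} If a lift takes all problems with $T=\emptyset$ to problems with $T=\emptyset$, then $K$ has a faithful lift with no larger blocks.
\end{prop}

\begin{proof}
For a proper lift, every solution of \eqref{P} lifts, and elements of the fibres vanish exactly when $s$, respectively $y$, does. Together with Lemma~\ref{lem:proper}, this gives (i) and the sufficiency in (ii).

For the rest, fix $s\in K$ and consider the one-block problem with $A=0$, $b=-s$ and $c=0$. Its multipliers fill $K^+\cap s^\perp$, so $T=\emptyset$. For $s=0$, preservation of $N^0$ gives $\X(0)=\{0\}$. For $s\in\intt K$, preservation of $B^0$ gives $\Z(0)=\{0\}$. Thus a faithful lift is proper. Moreover, if $T=\emptyset$ in the lifted problem, then the lift is strict at $(s,y)$ for some $y$. Parts (i) and (iii) of Lemma~\ref{lem:proper} now yield the necessity in (ii), as well as (iii).
\end{proof}

We will combine lifts in two ways. Let $(\Ls_i,\pi_i)$ be lifts of finitely many cones $K_i\subset\R^q$. The map $\sum_i\pi_iX_i$ on $\prod_i\Ls_i$ gives a lift of $\sum_iK_i$. The subspace of $\prod_i\Ls_i$ on which all $\pi_iX_i$ agree gives a lift of $\bigcap_iK_i$. The following rules are immediate from the definitions.
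\begin{itemize}
\item[(S)] If the $i$-th lift is strict at $(s_i,y)$ for all $i$, then the lift of the sum is strict at $(\sum_is_i,y)$.
\item[(I)] If the $i$-th lift is strict at $(s,y_i)$ for all $i$, then the lift of the intersection is strict at $(s,\sum_iy_i)$.
\end{itemize}

\section{A necessary condition}\label{sec:nec}

We now magnify a cone near a pair at which it has a strict lift. On the matrix side we use the scaling familiar from the analysis of central paths under strict complementarity \cite{LSZ,PS}. We show that this scaling passes through the projection $\pi$, for both signs of the parameter.

\begin{teo}\label{thm:scale}
Suppose that some lift of a regular cone $K\subset\R^q$ is strict at $(s,y)$, and let $F=K\cap y^\perp$ and $G=K^+\cap s^\perp$. Write $\R^q=V_0\oplus V_1\oplus V_2$, where $V_0=\spn F$ and $V_0\oplus V_1=G^\perp$. Let $D_t$ act on $V_k$ as multiplication by $t^k$, and put $K(t)=D_t^{-1}K$ for $t\ne0$. Then there are a regular cone $K(0)$ and constants $\mu,t_0>0$ such that
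\begin{equation}\label{eq:lip}
\dist(p,K(t'))\le\mu\,|t-t'|\,\|p\|\qquad\forall\, t,t'\in[-t_0,t_0],\ \ \forall p\in K(t).
\end{equation}
\end{teo}

\begin{proof}
By Lemma~\ref{lem:proper} we may assume that the lift is proper. We have $y\in\ri G$, so $F\subset G^\perp$ and the decomposition exists. Take $X_0\in\X(s)$ and $Z_0\in\Z(y)$ with $X_0+Z_0\succ0$. Partition all matrices according to the ranges of $X_0$ and $Z_0$, in this order. This gives an orthogonal decomposition $E=E_0\oplus E_1\oplus E_2$ into upper left, off-diagonal and lower right parts. We claim that
\begin{equation}\label{eq:filt}
\pi(\Ls\cap E_0)=\spn F,\qquad \pi\bigl(\Ls\cap(E_0+E_1)\bigr)=G^\perp.
\end{equation}

If $X\in\Ls\cap E_0$, then for small $\eps>0$ the matrices $X_0\pm\eps X$ are positive semidefinite and orthogonal to $Z_0$. They project into $F$, so $\pi X\in\spn F$. Conversely, the primal fibres over $F$ are orthogonal to $Z_0$, and so lie in $E_0$.

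Next, a vector $y'$ annihilates $\pi(\Ls\cap(E_0+E_1))$ iff the functional $X\mapsto y'^\top\pi X$ on $\Ls$ is represented by some $Z\in E_2$. In that case $Z_0\pm\eps Z\in\Z(y\pm\eps y')$ for small $\eps>0$. These matrices are orthogonal to $X_0$, so $y'\in\spn G$. Conversely, the dual fibres over $G$ are nonempty and lie in $E_2$. This proves \eqref{eq:filt}.

Choose a decomposition $\Ls=\Ls_0\oplus\Ls_1\oplus\Ls_2$ with $\Ls_0=\Ls\cap E_0$ and $\Ls_0\oplus\Ls_1=\Ls\cap(E_0+E_1)$. By \eqref{eq:filt}, we can correct a basis of each $\Ls_k$ by elements of the preceding summands so that $\pi\Ls_k=V_k$. Let $\Delta_t$ and $H_t$ act as multiplication by $t^k$ on $\Ls_k$ and on $E_k$, respectively. Then $\pi\Delta_t=D_t\pi$. The map $H_t$ is congruence by $\diag(I,tI)$, so $H_t\K=\K$ for all $t\ne0$. Put
\[
\Phi_t=H_t^{-1}\Delta_t:\Ls\to E,\qquad \mathcal P_t=\{X\in\Ls\mid\Phi_tX\succeq0\}.
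\]
Then $K(t)=\pi\mathcal P_t$ for $t\neq0$. If $X\in\Ls_k$ has components $X^{(i)}\in E_i$, then
\[
\Phi_tX=\sum_{i\le k}t^{k-i}X^{(i)}.
\]
Thus $\Phi_t$ is polynomial in $t$, and $\Phi_0$ is injective by the choice of the $\Ls_k$. We define $K(0)=\pi\mathcal P_0$.

Both Slater conditions persist at $t=0$. Let $\bar X\in\Ls$ be positive definite, and let $\hat X$ be the sum of $X_0$ and the $\Ls_2$-component of $\bar X$. Then $\Phi_0\hat X=X_0+\bar X^{(2)}\succ0$. Now let $\bar Z\in\Z(\bar y)$ be positive definite. For $X\in\Ls$ and $t\ne0$,
\[
\ip{\Phi_tX}{H_t\bar Z+Z_0}=\bar y^\top D_t\pi X+t^{-2}y^\top D_t\pi X=(D_t^\top\bar y+y)^\top\pi X,
\]
because $y$ vanishes on $V_0\oplus V_1$. Letting $t\to0$, we obtain $\ip{\Phi_0X}{\hat Z}=\hat y^\top\pi X$, where $\hat Z=\bar Z^{(0)}+Z_0\succ0$ and $\hat y=D_0^\top\bar y+y$. Hence there are positive constants $\mu_i$ such that, for small $|t|$ and all $X\in\mathcal P_t$,
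\begin{equation}\label{eq:coerc}
\hat y^\top\pi X\ge\mu_1\|\Phi_tX\|-\mu_2|t|\,\|X\|\ge\mu_3\|X\|.
\end{equation}
It follows that $K(0)$ is closed and pointed, and $\pi\hat X$ is an interior point of it.

Finally, $\Phi_{t'}\hat X$ is uniformly positive definite for small $|t'|$. Therefore $X\in\mathcal P_t$ implies $X+\mu_4|t-t'|\,\|X\|\hat X\in\mathcal P_{t'}$ for a suitable constant $\mu_4$. Applying $\pi$ and using \eqref{eq:coerc} gives \eqref{eq:lip}.
\end{proof}

\begin{cor}\label{cor:exp}
Let the origin be an extreme point of a convex body $\Omega\subset\R^{n-1}\times\R$. Suppose that near the origin $\Omega$ is the epigraph of a finite convex function $f$ with $f(0)=0$, and that some lift of $K_\Omega$ is strict at a pair $(s,y)$ with $s=(1,0,0)$.

{\rm (i)} If $f$ is differentiable at $0$ and $\nabla f(0)=0$, then
\[
f(x)=\varphi(x)+O(\|x\|^3),
\]
where $\varphi(x)>0$ for $x\ne0$ and $\varphi(\tau x)=\tau^2\varphi(x)$ for all real $\tau$. In particular, $\varphi$ is even.

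{\rm (ii)} If $n=2$ and $f'(0-)<f'(0+)=0$, then $f(x)=O(x^2)$ as $x\downarrow0$.
\end{cor}

\begin{proof}
Since $s\in\ri F$, the face $F$ is the ray through $s$. By \eqref{eq:lip}, $K(0)$ is the limit of the cones $K(t)$. It is therefore invariant under every $D_\tau$ with $\tau\ne0$.

(i) Here we can take $D_t(x_0,x,z)=(x_0,tx,t^2z)$. On bounded parts of the hyperplane $x_0=1$, and for small $t\neq0$, the cone $K(t)$ is given by $z\ge f_t(x):=f(tx)/t^2$. By invariance under $D_{-1}$ and convexity, $K(0)$ has an interior point of the form $(1,0,z)$. A fixed ball around this point lies in $K(t)$ for small $t$, so $0\le f(x)=O(\|x\|^2)$. The convex functions $f_t$ are therefore uniformly bounded, and hence uniformly Lipschitz, on each bounded set.

Apply \eqref{eq:lip} to $(1,x,f_t(x))$, and rescale the resulting point of $K(t')$ to have first coordinate $1$. This gives $f_{t'}(x)\le f_t(x)+O(|t-t'|)$, uniformly for bounded $x$. So $f_t=\varphi+O(|t|)$ for a single function $\varphi$, as $t\to0$ from either side. This proves the expansion. The identity $f_t(\tau x)=\tau^2f_{t\tau}(x)$ gives the homogeneity. If $\varphi(x)=0$, then $(1,\tau x,0)\in K(0)$ for all real $\tau$, and $x=0$ because $K(0)$ is pointed.

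(ii) Now $V_1=\{0\}$, and we take $D_t(x_0,x,z)=(x_0,t^2x,t^2z)$. The points $(t,1,f(t)/t)\in K(t)$ tend to $(0,1,0)$ as $t\downarrow0$, so $(0,1,0)\in K(0)$. By \eqref{eq:lip}, for small $t>0$ there is $(x_0,x,z)\in K(t)$ with $0<x_0\le\mu t$, $x\ge1/2$ and $|z|\le\mu t$. Then $\Omega$ contains the segment from the origin to $(t^2/x_0)(x,z)$. This segment reaches the abscissa $u=t/(2\mu)$, and its slope is at most $2\mu t=4\mu^2u$. Hence $f(u)\le4\mu^2u^2$.
\end{proof}

A cone with a lift is semialgebraic. For $n=2$, Puiseux expansions therefore turn (i) into the statement that $f''$ exists and is positive and Lipschitz near $0$. They turn (ii) into the statement that $f''$ is bounded on some interval $(0,\eps)$.

\begin{ej}\label{ex:bad}
Let $\Omega=\{(x,z)\mid f(x)\le z\le1\}$, where
\[
f(x)=x^2+\max(x,0)^2\qquad\text{or}\qquad f(x)=x^2+|x|^{5/2}.
\]
Both functions are strongly convex with locally Lipschitz derivative, and the second is $C^2$. Both cones $K_\Omega$ have second-order cone lifts. The problem $\min\{z\mid(1,x,z)\in K_\Omega\}$ has unique primal and dual solutions, and its only index lies in $R$. By Corollary~\ref{cor:exp}, every proper lift moves this index to $T$. For the first function the quadratic term is not even, and for the second the remainder is too large.
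\end{ej}

Theorem~\ref{thm:scale} also applies to semidefinite programs themselves. Their optimal value is smooth under strict complementarity and nondegeneracy \cite{Shapiro}. Under strict complementarity alone, the optimal set can be discontinuous in the parameter \cite{HMTT}. Nevertheless, the following holds.

\begin{cor}\label{cor:value}
Let $v(\tau)=\min\{c^\top x\mid Ax-b-\tau d\in\K\}$, where the minimum is attained for all real $\tau$ near $0$. Suppose that there is a strictly complementary solution at $\tau=0$. Then, near $0$, either $v$ is affine, or $v''$ exists and is positive and Lipschitz, or $v$ has a kink at $0$ and $v''$ is bounded on both sides of it.
\end{cor}

\begin{proof}
Let $\Omega=\{(\tau,z)\mid|\tau|\le\eps,\ v(\tau)\le z\le\zeta\}$, with $\eps$ small and $\zeta$ large. The constraints
\[
Ax-x_0b-\tau d\in\K,\qquad z-c^\top x\ge0,\qquad\eps x_0\pm\tau\ge0,\qquad\zeta x_0-z\ge0
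\]
on $(x_0,\tau,z)$, with auxiliary variable $x$, give a lift of $K_\Omega$. Indeed, at $x_0=0$ they force $\tau=0$, and then $0\le c^\top x\le z\le0$ by dual feasibility. Let $(x^*,Z^*)$ be the strictly complementary solution. The choice $x=x^*$ and the multiplier $(Z^*,1,0,0,0)$ show that the lift is strict at a pair with $s=(1,0,v(0))$. If $(0,v(0))$ is not an extreme point of $\Omega$, then $v$ is affine near $0$. Otherwise Corollary~\ref{cor:exp} applies after an affine change of coordinates, separately to each side in the case of a kink.
\end{proof}

\section{Smooth cones}\label{sec:smooth}

Let $S$ be a function on $U\times U$ that vanishes on the diagonal. A \emph{strict factorization} of $S$ on $U$ is an identity $S(u,v)=\ip{X(u)}{Z(v)}$, where $X$ and $Z$ take values in a cone $\K$ with blocks of order at most $2$, and $X(u)+Z(u)\succ0$ for all $u\in U$. No continuity is required. Functions with strict factorizations can be added, by listing their blocks together. They can also be multiplied by $a(u)b(v)$, where $a,b>0$. The basic example, for an arbitrary function $g$, is
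\begin{equation}\label{eq:elem}
\bigl(g(u)-g(v)\bigr)^2=\left\langle\begin{pmatrix}1&g(u)\\ g(u)&g(u)^2\end{pmatrix},\begin{pmatrix}g(v)^2&-g(v)\\-g(v)&1\end{pmatrix}\right\rangle.
\end{equation}

The next result strengthens \cite[Theorem 1.2]{Sch25}, which gives a second-order cone lift under condition (iii). The use of the Artin--Mazur theorem and of weighted squares of differences comes from that paper, and modifying a Hessian to make it definite goes back to \cite{HN}. The decomposition in \cite[Lemma 3.12]{Sch25} has weights that are positive at one chosen point. We need a single identity whose weights are positive everywhere.

\begin{teo}\label{thm:smooth}
Let $\Omega\subset\R^n$, $n\ge2$, be a convex body with $C^\infty$ boundary. The following are equivalent.

{\rm (i)} $K_\Omega$ has a faithful lift.

{\rm (ii)} $K_\Omega$ has a faithful second-order cone lift.

{\rm (iii)} $\Omega$ is semialgebraic, and the second fundamental form of $\partial\Omega$ is everywhere definite.
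\end{teo}

\begin{proof}
Clearly (ii) implies (i). Under either (i) or (iii), $\partial\Omega$ is a semialgebraic $C^\infty$ manifold, that is, a Nash manifold. In particular it is analytic, and being compact it contains no segment. So every boundary point is extreme, and (i) implies (iii) by Proposition~\ref{prop:crit} and Corollary~\ref{cor:exp}(i).

Assume (iii). By the Artin--Mazur theorem \cite[Theorem 8.4.4]{BCR}, there are a nonsingular real algebraic set $Y\subset\R^m$ and an open subset $\Sigma\subset Y$ that is mapped diffeomorphically onto $\partial\Omega$ by the projection to the first $n$ coordinates. For $v\in\Sigma$, let $\nu(v)$ be the inner unit normal of $\Omega$ at the image of $v$, padded with zeros. For $u,v\in\Sigma$ put
\[
d=u-v,\qquad S(u,v)=\nu(v)^\top d.
\]
This is the pairing between generators of the extreme rays of $K_\Omega$ and of $K_\Omega^+$. By Lemma~\ref{lem:fact}, Lemma~\ref{lem:proper}(ii) and Proposition~\ref{prop:crit}, it suffices to find a strict factorization of $S$ on $\Sigma$.

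Let $h_1,\dots,h_r$ generate the ideal of $Y$. Their gradients span the normal space of $\Sigma$ at each point, so $\nu(v)=\sum_i\lambda_i(v)\nabla h_i(v)$ with continuous $\lambda_i$. Taylor's formula gives symmetric polynomial matrices $H_i(u,v)$ such that, on $\Sigma\times\Sigma$,
\[
0=h_i(u)-h_i(v)=w_i^\top d,\qquad\text{where }w_i=\nabla h_i(v)+H_i(u,v)d.
\]
Define
\[
Q_0=-\sum_i\lambda_i(v)H_i(u,v),\qquad Q_1=\sum_iw_iw_i^\top+\|d\|^2I-dd^\top.
\]
Then $d^\top Q_0d=S$, $d^\top Q_1d=0$ and $Q_1\succeq0$.

If $u\ne v$, then $\ker Q_1=\R d$, and $d^\top Q_0d=S(u,v)>0$. If $u=v$, then $\ker Q_1$ is the tangent space of $\Sigma$. For a curve $u(\tau)$ in $\Sigma$ with $u(0)=v$ and $u'(0)=\xi\neq0$, condition (iii) gives
\[
\xi^\top Q_0(v,v)\xi=\lim_{\tau\to0}S(u(\tau),v)/\tau^2>0.
\]
Thus $Q_0$ is positive definite on $\ker Q_1$ at every point. By compactness, $Q=Q_0+\rho Q_1$ is positive definite on all of $\Sigma\times\Sigma$ for large $\rho$, and $S=d^\top Qd$.

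It remains to separate the variables. A compact subset of an open convex set lies in the interior of a polytope contained in that open set. Each of its points is then a convex combination of all the vertices with strictly positive coefficients. We use this fact twice.

Write $Q(u,v)=\sum_l\alpha_l(u)\widetilde Q_l(v)$, where the $\alpha_l$ are monomials and the $\widetilde Q_l$ are continuous. The compact set $\alpha(\Sigma)$ lies in the open convex set $\{\alpha\mid\sum_l\alpha_l\widetilde Q_l(v)\succ0\ \forall v\in\Sigma\}$. Hence $Q(u,v)=\sum_ka_k(u)Q^k(v)$, with $a_k>0$ and with $Q^k$ continuous and positive definite. Next, the values of all the $Q^k$ form a compact set of positive definite matrices. Hence $Q^k(v)=\sum_lb_{kl}(v)G_l$, with $b_{kl}>0$ and constant $G_l\succ0$. Writing $G_l=\sum_ig_{li}g_{li}^\top$, we obtain the finite sum
\[
S(u,v)=\sum_{k,l,i}a_k(u)\,b_{kl}(v)\,(g_{li}^\top u-g_{li}^\top v)^2.
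\]
By \eqref{eq:elem}, this is a strict factorization.
\end{proof}

A Nash-smooth compact base of a hyperbolicity cone is positively curved \cite[Proposition 4.3]{Sch25}, so such cones have faithful second-order cone lifts. The conclusion also extends to finite intersections of the cones in Theorem~\ref{thm:smooth}(iii) that have a common interior point. Indeed, the normal cones then add, as do their relative interiors, and we can apply rule (I) and Lemma~\ref{lem:proper}(i).

\section{Three-dimensional cones}\label{sec:three}

In dimension three we make no smoothness assumption, and we show that Corollary~\ref{cor:exp} together with facial exposedness accounts for all the obstructions. A \emph{corner} of a planar convex body is a boundary point with more than one supporting line. A semialgebraic body has finitely many corners.

\begin{teo}\label{thm:three}
For a convex body $\Omega\subset\R^2$ the following are equivalent.

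{\rm (i)} $K_\Omega$ has a faithful lift.

{\rm (ii)} $K_\Omega$ has a faithful second-order cone lift.

{\rm (iii)} $\Omega$ is semialgebraic and, after the corners are removed, each connected component of $\partial\Omega$ is either a segment or a $C^2$ curve whose curvature is positive, bounded and locally Lipschitz.
\end{teo}

The construction takes three lemmas. The first two factorize the slack function near a possibly singular boundary point, leaving out the point itself. The third restores the point and cuts the arc off without losing strictness at its ends.

For a function $h$ of one variable put
\[
S_h(u,v)=h(u)-h(v)-h'(v)(u-v).
\]
This is the value at $(1,u,h(u))$ of the linear functional defined by the tangent to the graph at $v$. It is linear in $h$. Direct expansion shows that the function $xh(x)$ satisfies
\begin{equation}\label{eq:prod}
S_{xh}(u,v)=uS_h(u,v)+h'(v)(u-v)^2.
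\end{equation}

\begin{lema}\label{lem:generic}
Let $h$ be continuous, semialgebraic and strictly convex on $[0,\delta]$, respectively on $[-\delta,\delta]$. For small $\eps>0$, the function $S_h$ has a strict factorization with bounded $X$ on $(0,\eps]$, respectively on $[-\eps,\eps]\setminus\{0\}$.
\end{lema}

\begin{proof}
By \cite[Theorem 0.1]{Sch21}, every closed convex semialgebraic set in the plane is a linear image of a set defined by finitely many linear matrix inequalities of order at most $2$. Apply this to the convex hull of the graph of $h$ over $[0,\delta]$, homogenize, and use Lemma~\ref{lem:proper}(i). Semialgebraic choices in the fibres give $S_h(u,v)=\ip{X(u)}{Z(v)}$ for $u,v\in(0,\eps]$. The map $X$ is bounded, since $\ip{X(u)}{\bar Z}=\bar y^\top(1,u,h(u))$ with $\bar Z\succ0$.

For small $\eps$, each block of $X$ and of $Z$ vanishes either everywhere or nowhere on $(0,\eps]$. Discard the blocks in which $X$ or $Z$ vanishes. In each remaining block, $X(u)$ and $Z(u)$ are nonzero orthogonal positive semidefinite matrices of order $2$, so their sum is positive definite. (This is the argument behind the identity $R=C$ for Lorentz cones in \cite{RR}.) The one-sided case follows.

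In the two-sided case, subtract an affine function so that $h\ge h(0)=0$. For $v<0<u$ we have
\[
S_h(u,v)=h(u)+u\,|h'(v)|+S_h(0,v),
\]
and all three terms are positive. Take the factorization on $(0,\eps]$, and choose $\eta>0$ with $\eta\Tr X(u)<1$ for all $u$. Extend it by $X(u)=0$ for $u<0$ and $Z(v)=\eta S_h(0,v)I$ for $v<0$. Add three scalar blocks with primal and dual entries
\[
\bigl(h(u),\,u,\,1-\eta\Tr X(u)\bigr)\mathbf 1_{u>0},\qquad\bigl(1,\,|h'(v)|,\,S_h(0,v)\bigr)\mathbf 1_{v<0}.
\]
The result is a strict factorization of $\mathbf 1_{u>0}S_h(u,v)$ on $[-\eps,\eps]\setminus\{0\}$. Treat $\mathbf 1_{u<0}S_h(u,v)$ symmetrically, and add the two.
\end{proof}

Let $\alpha,\beta$ be positive functions. We call a strict factorization \emph{$(\alpha,\beta)$-controlled} if, for some diagonal matrix $P$ with entries in $\{0,1\}$,
\[
\ip{X(u)}{I-P}=O(\alpha(u)),\qquad\ip P{Z(v)}=O(\beta(v))
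\]
on its whole domain. This property is preserved by sums.

\begin{lema}\label{lem:control}
Let $f$ be continuous, semialgebraic and strictly convex, and let $\eps>0$ be small.

{\rm (i)} If $f$ is defined near $0$ and $f(x)=\kappa x^2+O(|x|^3)$ with $\kappa>0$, then $S_f$ has a $(u^2,v^2)$-controlled strict factorization on $[-\eps,\eps]\setminus\{0\}$.

{\rm (ii)} If $f$ is defined on $[0,\delta]$ and $f(x)=O(x^2)$, then $S_f$ has a $(u,S_f(0,v))$-controlled strict factorization on $(0,\eps]$.
\end{lema}

\begin{proof}
(i) Write $f=x^2h$. Near $0$ the function $h$ is Lipschitz, with constant $\mu$ say, and on each side of $0$ it is convex or concave. Let $g$ equal $h-\kappa$ on the sides where $h$ is convex, and $0$ elsewhere. Then
\[
h_1=\kappa/2+g+\mu|x|+x^2
\]
is strictly convex, $h_2=h-h_1$ is strictly concave, and both equal $\kappa/2$ at $0$. By linearity we may assume that $h$ is strictly convex or strictly concave.

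Let $h$ be strictly convex. Applying \eqref{eq:prod} twice gives, for every $\eta>0$,
\[
S_f(u,v)=u^2S_h(u,v)+\frac12\sum_{\sigma=\pm1}\Bigl(1+\frac{\sigma u}\eta\Bigr)\bigl(h(v)+(v+\sigma\eta)h'(v)\bigr)(u-v)^2.
\]
If $\eta$ is small and $\eps<\eta$, all the weights in the sum are positive and bounded. For the first term use Lemma~\ref{lem:generic}, multiply $X(u)$ by $u^2$, and take $P=0$. For the other two use \eqref{eq:elem} with $P=\diag(1,0)$. All three factorizations are $(u^2,v^2)$-controlled.

Let $h$ be strictly concave. We pass to the convex conjugate $f^*$, taken over a small interval on which $f$ is strongly convex. Put $m=2h+xh'$ and $\xi=f'(x)=xm(x)$. Then $f^*(\xi)=\xi^2k(\xi)$ and, for $x\ne0$,
\[
k(\xi)=\frac{h+xh'}{m^2},\qquad k'(\xi)=-\frac{h'}{m^3},\qquad
\frac d{dx}\,k'(\xi)=\frac{9(h')^2-2h''\,(h-xh')}{m^4}.
\]
Thus $k(0)>0$, and $k'$ is bounded and strictly increasing on each side of $0$. Its jump at $0$ is nonnegative, since that of $h'$ is nonpositive. So $k$ is strictly convex, and the previous case applies to $f^*$. Finally,
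\[
S_f(u,v)=S_{f^*}\bigl(f'(v),f'(u)\bigr)\qquad\text{and}\qquad f'(x)=O(|x|).
\]
Exchanging $X$ with $Z$, and $P$ with $I-P$, gives the required factorization.

(ii) Suppose first that $h=f/x$ is strictly convex near $0$. We have $v^2h'(v)=S_f(0,v)>0$. In \eqref{eq:prod}, factorize the first term by Lemma~\ref{lem:generic} with $P=0$, and the second by \eqref{eq:elem} with $P=\diag(1,0)$. Both factorizations are $(u,S_f(0,v))$-controlled. This covers the case in which the leading Puiseux exponent of $f$ exceeds $2$.

Otherwise $f(x)=\kappa x^2+o(x^{2+\theta})$ for some $\kappa>0$ and some rational $\theta\in(0,1)$, and $S_f(0,v)\sim\kappa v^2$. Let $\psi(r)=1+r^\theta$ and $\chi(r)=r\psi(r)$, and define $f_2$ by $f_2(\chi(r))=r^2$. Then $f_2(x)=x^2-2x^{2+\theta}+o(x^{2+\theta})$, so that
\[
f_1(x):=f(x)-\tfrac\kappa2f_2(x)=\tfrac\kappa2x^2+\kappa x^{2+\theta}+o(x^{2+\theta}).
\]
Hence $f_1/x$ is strictly convex near $0$, and $S_{f_1}$ has a $(u,v^2)$-controlled strict factorization by the first case. For $f_2$, put $u=\chi(r)$ and $v=\chi(t)$. Using \eqref{eq:prod} once more,
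\begin{align*}
\chi'(t)S_{f_2}(u,v)&=\chi'(t)(r-t)^2-2tS_\chi(r,t)\\
&=\bigl(1+(1-\theta)t^\theta\bigr)(r-t)^2+2rt\,S_{-\psi}(r,t).
\end{align*}
Here $-\psi$ is strictly convex, $r\le u$, $t\le v$ and $\chi'\ge1$. So \eqref{eq:elem} with $P=\diag(1,0)$ and Lemma~\ref{lem:generic} with $P=0$ give a $(u,v^2)$-controlled strict factorization of $S_{f_2}$ as well.
\end{proof}

\begin{lema}\label{lem:piece}
Let $\Omega$ satisfy condition {\rm (iii)} of Theorem~\ref{thm:three}. Let $p$ be a point of a curved component, or the corner at one end of such a component. Then there are a compact arc $\Gamma\subset\partial\Omega$ and a convex body $\Omega'\subset\Omega$ with the following properties.

{\rm (a)} $\Gamma$ is a neighbourhood of $p$ along that component, one-sided if $p$ is a corner, and $\Omega'\cap\partial\Omega=\Gamma$.

{\rm (b)} $K_{\Omega'}$ has a proper second-order cone lift that is strict at $((1,p'),y)$ whenever $p'\in\Gamma$ and $y\ne0$ supports $\Omega$ at $p'$, except when $p'=p$ is a corner and $y$ defines the tangent to $\Gamma$ there.
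\end{lema}

\begin{proof}
Choose affine coordinates $(x,z)$ with origin $p$, with the positive $x$-axis tangent to the component and the positive $z$-axis pointing into $\intt\Omega$. On a neighbourhood of a small rectangle $\Delta=[-\eps,\eps]\times[-\zeta,\zeta]$, the body $\Omega$ is the epigraph of a function $f$ with $|f|<\zeta$. Let $U=[-\eps,\eps]$ if $p$ is not a corner, and $U=[0,\eps]$ if it is. We take $\eps$ so small that $f$ is analytic with $f''>0$ on $U\setminus\{0\}$, and that Lemma~\ref{lem:control} applies.

Put $s_u=(1,u,f(u))$ for $u\in U$. For $v\in U\setminus\{0\}$ let $y_v$ be the tangent functional, so that $y_v^\top s_u=S_f(u,v)$. Let $y_0$ be the coordinate functional $z$ if $p$ is not a corner, and $x$ if it is. The functions $\alpha(u)=y_0^\top s_u$ and $\beta(v)=y_v^\top s_0$ vanish at $0$ and are positive elsewhere. By Lemma~\ref{lem:control}, $y_v^\top s_u$ has an $(\alpha,\beta)$-controlled strict factorization on $U\setminus\{0\}$.

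We first restore the point $0$. Set $X(0)=\eta P$ and $Z(0)=\eta(I-P)$. Add two scalar blocks with primal and dual entries
\[
\bigl(\alpha(u)-\eta\ip{X(u)}{I-P},\ \mathbf 1_{u=0}\bigr),\qquad
\bigl(\mathbf 1_{v=0},\ \beta(v)-\eta\ip P{Z(v)}\bigr).
\]
For small $\eta>0$, the two differences are positive away from $0$ and vanish at $0$. Checking separately the cases in which $u$ or $v$ is zero, we see that this is a strict factorization of $y_v^\top s_u$ on all of $U$.

Lemma~\ref{lem:fact} now gives a regular cone $K'$, on which all $y_v$ are nonnegative, with a proper second-order cone lift that is strict at every $(s_u,y_u)$. The functional $z=\lim_{v\downarrow0}y_v$ is also nonnegative on $K'$. Consequently,
\begin{equation}\label{eq:above}
(1,x,z)\in K',\ \ |x|\le\eps\quad\Longrightarrow\quad x\in U,\ \ z\ge f(x).
\end{equation}
If $p$ is a corner, each supporting functional at $p$ other than the tangent has the form $\lambda_1x+\lambda_2z$ with $\lambda_1,\lambda_2>0$. Adding elements of the two dual fibres shows that the lift is strict at $s_0$ paired with any such functional.

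Next we cut the arc at $u_1=\eps/2$ by a conic that osculates it and crosses it. Let $\kappa=f''(u_1)/2$ and $\rho(u)=\kappa(u-u_1)^2/S_f(u,u_1)$. The function $\rho$ is continuous on $U$ and analytic near $u_1$, with $\rho(u_1)=1$. So there is $\mu$ such that $|\rho(u)-1|<\mu|u-u_1|$ on $U\setminus\{u_1\}$. For $s=(x_0,x,z)$ put
\[
\Lambda(s)=\begin{pmatrix}x_0-\mu(x-u_1x_0)&x-u_1x_0\\ x-u_1x_0&y_{u_1}^\top s/\kappa\end{pmatrix},\qquad Q_+=\{s\mid\Lambda(s)\succeq0\}.
\]
The map $\Lambda:\R^3\to\Sym^2$ is an isomorphism, so it gives a lift of $Q_+$. For $u\ne u_1$, the lower right entry of $\Lambda(s_u)$ is positive, and its Schur complement is $1-\mu(u-u_1)-\rho(u)$. Hence $s_u\in\intt Q_+$ for $u<u_1$, and $s_u\notin Q_+$ for $u>u_1$. The matrices $\diag(1,0)$ and $\diag(0,\kappa)$ show that this lift is strict at $(s_{u_1},y_{u_1})$. If $p$ is not a corner, define $Q_-$ symmetrically at $-u_1$. Otherwise omit $Q_-$.

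Define $\Omega'$ by $K_{\Omega'}=K'\cap Q_+\cap Q_-\cap K_\Delta$, and let $\Gamma$ be the graph of $f$ over $U\cap[-u_1,u_1]$. Then $\Gamma\subset\Omega'$. By \eqref{eq:above}, every other point of $\Omega'$ lies in $\Delta$ strictly above the graph of $f$. This proves (a).

For (b), lift $K_\Delta$ by its four inequalities and use rule (I). If $|u|<u_1$, assign $y$ to $K'$ and $0$ to the other cones, which contain $s_u$ in their interiors. If $u=\pm u_1$, assign $y/2$ to each of $K'$ and $Q_\pm$, and $0$ to the rest. Finally, make the lift proper by Lemma~\ref{lem:proper}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Clearly (ii) implies (i). Assume (i). Then $\Omega$ is semialgebraic. By Proposition~\ref{prop:crit}, Corollary~\ref{cor:exp} applies at each extreme point. A boundary point that is not a corner therefore has a neighbourhood in $\partial\Omega$ that is either a segment or a $C^2$ arc of positive Lipschitz curvature. These are disjoint open conditions, so one of them holds throughout each component. By Corollary~\ref{cor:exp}(ii), the curvature stays bounded near the corners. This gives (iii).

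Assume (iii). Apply Lemma~\ref{lem:piece} at each end of each curved component, and cover the rest of these components by finitely many further arcs from the same lemma. Let $K_1,\dots,K_r$ be the resulting cones $K_{\Omega'}$, together with the rays over the corners. Each ray is lifted by one scalar block. These cones lie in $K_\Omega$ and contain all its extreme rays, so $K_\Omega=\sum_iK_i$. Take the lift of this sum and make it proper by Lemma~\ref{lem:proper}(i).

Let $(s,y)$ be strictly complementary for $K_\Omega$. If $s=0$ or $y=0$, the lift is strict at $(s,y)$ by Lemma~\ref{lem:proper}(ii). Otherwise we may assume $s=(1,p)$, and there are three cases:
\begin{itemize}
\item $p$ lies on a curved component, and $y$ is its tangent;
\item $p$ lies inside an edge, and $y$ defines that edge;
\item $p$ is a corner, and $y$ lies strictly between the two extreme supporting functionals at $p$.
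\end{itemize}
In each case $s\in\ri(K_\Omega\cap y^\perp)$. In none of them is $y$ the one-sided tangent of a curved component at a corner. Indeed, such a tangent meets $\Omega$ only at that corner, and it is an extreme supporting functional there.

It follows that the lift of each $K_i$ is strict at $(s_i,y)$ for some $s_i$. For a ray this is clear. For a cone $K_{\Omega'}$, either $y$ vanishes at a point of $\Gamma$, and Lemma~\ref{lem:piece}(b) applies, or $y\in\intt K_{\Omega'}^+$, and we take $s_i=0$ by Lemma~\ref{lem:proper}(ii). By rule (S), the lift of $K_\Omega$ is strict at $(\sum_is_i,y)$. By Lemma~\ref{lem:proper}(iii) it is strict at $(s,y)$, and by Proposition~\ref{prop:crit} it is faithful.
\end{proof}

\begin{ej}
For rational $\gamma>2$, the cone over $\{(x,z)\mid x^2+|x|^\gamma\le z\le1\}$ has a faithful lift iff $\gamma\ge3$. An oval formed by circular arcs of different radii that meet tangentially has none. For $0<\theta<1$, the power cone $\{(s_1,s_2,s_3)\mid s_1,s_2\ge0,\ |s_3|\le s_1^\theta s_2^{1-\theta}\}$ has one iff $\theta=1/2$.
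\end{ej}

Theorem~\ref{thm:three} also shows that Corollary~\ref{cor:value} is sharp. Let $v$ be a convex semialgebraic germ of any of the three kinds listed there. For small $\eps$ and large $\zeta$, the body $\Omega=\{(\tau,z)\mid|\tau|\le\eps,\ v(\tau)\le z\le\zeta\}$ satisfies (iii). A faithful lift of the problem $\min\{z\mid(1,\tau,z)\in K_\Omega\}$ is then a second-order cone program that has value $v(\tau)$ and is strictly complementary at $\tau=0$.

\section{Conclusions}

The two partitions of \cite{RR} respond differently to auxiliary variables. Every proper lift preserves the six-partition, whereas for some cones no lift preserves the four-partition. For smooth cones and for three-dimensional cones, the existence of a lift that preserves both is decided by semialgebraicity and the curvature of the base. In these two classes, matrix blocks of order greater than two give no advantage.

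We have not classified the nonsmooth cones of dimension four or more. Theorem~\ref{thm:scale} applies to them, and we do not know whether it has a converse. If a cone has a lift and satisfies the conclusion of that theorem at a pair $(s,y)\in\ri F\times\ri G$, must some lift be strict at $(s,y)$?

Our constructions use compactness and give no bound on the number of blocks. It would be useful to know how much larger the smallest faithful lift of a cone can be than its smallest lift.

\end{document}
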